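# Symmetry Detection for Answer Set Programming: A Short Correctness Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Drescher (2010) showed that the syntactic symmetries of a finite propositional disjunctive logic program correspond one-to-one to the colour-preserving automorphisms of a directed graph with three colours. Here a rule is identified with its head and body sets and has one vertex of its own. We prove this theorem by a single computation. Written out, the condition for a permutation of the vertices to be an automorphism consists of the three equations that define the renaming of atoms in literals and rules. Both directions of the correspondence and its uniqueness follow at once, and the group isomorphism takes one more line. We also deduce the correctness of the optimised encoding and, when distinct rule types receive distinct colours, of the extension to choice rules and cardinality constraints.

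# 1 Introduction

In answer set programming (ASP; Baral, 2003), a search problem is written as a logic program whose answer sets represent the solutions. Such programs often remain unchanged when some of their atoms are exchanged, and a solver may then repeat the same work many times. Symmetry breaking removes some of this repetition, but the symmetries have to be found first.

The usual method builds a coloured graph from the input and computes its automorphisms. For sets of clauses, it was developed by Crawford et al. (1996) and Aloul et al. (2003). Drescher (2010) and Drescher et al. (2011) carried it over to disjunctive logic programs. The central result of Drescher's thesis, Theorem 4.1, states that the symmetries of a program and those of its graph are in one-to-one correspondence. Its proof treats the two directions separately, and each direction goes through the different kinds of vertices and edges. That a program symmetry extends to the graph in only one way is left implicit, and the group isomorphism receives a separate proof sketch.

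The shortest earlier argument we know, and the closest to ours, is a paragraph by Devriendt and Bogaerts (2016, Section 3.1) on an undirected variant of the graph. They observe that an automorphism permutes the atoms, that negative literals must follow their atoms, and that the remaining edges record the structure of the rules. They leave the verification for rules to the reader and assert the converse separately.

We use the same observations. Behind them is the folklore fact that a set system without repeated sets has the same automorphism group as its coloured incidence graph. Viewing the correspondence as a restriction map is also standard for clauses (see, e.g., Anders et al., 2023, Section 2).

**Contribution of this Paper**

The theorem and the graph are Drescher's. Our contribution is a complete proof that has no separate directions. We compute the condition for being a graph symmetry and find that it *is* the definition of renaming. We therefore never construct a map in one direction, check that it preserves edges, construct a map back, and show that the two are inverse. The theorem was elementary to begin with, so the saving is modest, and we claim no new technique. Our comparison is with the two arguments described above. Specifically:

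1. We prove the correspondence for all finite propositional disjunctive programs, using only the definitions.
2. We obtain the group isomorphism and the correspondence of generating sets from it.
3. We prove the extended and the optimised encodings correct, with distinct colours for distinct rule types. The thesis justifies these encodings informally.

**Organisation of this Paper**

Sections 2 and 3 fix the notation for programs and symmetries. Section 4 contains the graph, the proof, and its consequences. Section 5 concludes.

# 2 Logical Background

Let $\mathcal A$ be a finite set of *atoms*. We write $\overline{\mathcal A}=\{{\sim}a\mid a\in\mathcal A\}$ for the set of their default negations, and $\mathcal L=\mathcal A\cup\overline{\mathcal A}$ for the set of *literals*.

**Definition 2.1.** *A* rule *$r$ over $\mathcal A$ is a pair of sets $head(r)\subseteq\mathcal A$ and $body(r)\subseteq\mathcal L$. A* (disjunctive) logic program *over $\mathcal A$ is a set of such rules.*

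We display a rule as
$$a_1;\dots;a_l\leftarrow b_1,\dots,b_m,{\sim}c_1,\dots,{\sim}c_n .$$
Either side may be empty, so facts and integrity constraints are included. An atom may occur on both sides, and with both signs in the body. Two rules with the same head and the same body are equal.

Drescher takes $\mathcal A$ to be the set of atoms that occur in the program. We also allow unused atoms. The answer set semantics is not needed, because all symmetries considered here are syntactic.

**Example 2.1.** *Our running example is the program $P_0=\{r_1,r_2\}$ over $\{a,b,c\}$, where*
$$r_1=(a\leftarrow b,{\sim}c),\qquad r_2=(a\leftarrow c,{\sim}b).$$

# 3 Group Theoretic Background

We write $x^\pi$ for the image of $x$ under a map $\pi$, and $X^\pi=\{x^\pi\mid x\in X\}$ for the image of a set. A subset $\Gamma$ of a group is a *generating set* if the subgroup $\langle\Gamma\rangle$ it generates is the whole group. A generating set is *irredundant* if no proper subset of it is a generating set.

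**Graph Automorphism Problems**

A *coloured graph* consists of a finite vertex set $V$, a set of directed edges $E\subseteq V\times V$, and a colour for each vertex. Loops are allowed. A permutation of $V$ is *colour-preserving* if every vertex has the same colour as its image.

**Definition 3.1.** *A* symmetry*, or* automorphism*, of a coloured graph is a colour-preserving permutation $\gamma$ of $V$ such that, for all $u,v\in V$, we have $(u,v)\in E$ iff $(u^\gamma,v^\gamma)\in E$.*

**Symmetry in Answer Set Programming**

A permutation $\pi$ of $\mathcal A$ is extended to negative literals and to rules by
$$({\sim}a)^\pi={\sim}(a^\pi),\qquad head(r^\pi)=head(r)^\pi,\qquad body(r^\pi)=body(r)^\pi. \tag{3.1}$$
We call this extension the *renaming* by $\pi$. The first equation determines the image of each negative literal, and the other two then determine the image of each rule. A renaming is injective, since the renaming by $\pi^{-1}$ undoes it.

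**Definition 3.2.** *A* symmetry *of a logic program $P$ over $\mathcal A$ is a permutation $\pi$ of $\mathcal A$ such that $P^\pi=P$.*

The symmetries of a graph form a group under composition, and so do the symmetries of a program.

# 4 Symmetry Detection

Drescher's *3-coloured graph encoding* $G_P$ of a program $P$ over $\mathcal A$ has the vertex set $V=\mathcal A\cup\overline{\mathcal A}\cup P$. Atoms have colour 1, negative literals colour 2, and rules colour 3. The vertex of a rule is called its *body vertex* in the thesis. The edges are:

1. $(a,{\sim}a)$ for each $a\in\mathcal A$, where we call ${\sim}a$ the *mate* of $a$;
2. $(r,a)$ for each $r\in P$ and $a\in head(r)$;
3. $(\ell,r)$ for each $r\in P$ and $\ell\in body(r)$.

Thus the successors of a rule form its head, and its predecessors form its body.

**Theorem 4.1** (Drescher, 2010, Theorem 4.1). *Let $P$ be a logic program over $\mathcal A$. The symmetries of $G_P$ are exactly the renamings $v\mapsto v^\pi$ of $V$ in which $\pi$ is a symmetry of $P$. In particular, restriction to $\mathcal A$ is a one-to-one correspondence between the symmetries of $G_P$ and those of $P$.*

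*Proof.* Let $\gamma$ be a colour-preserving permutation of $V$. All edges lie in $\mathcal A\times\overline{\mathcal A}$, $P\times\mathcal A$ or $\mathcal L\times P$, and $\gamma$ maps each of these three sets onto itself. It preserves edges and non-edges in them iff it maps, respectively, the mate of each atom $a$ to the mate of $a^\gamma$, the successors of each rule $r$ onto those of $r^\gamma$, and the predecessors of each rule $r$ onto those of $r^\gamma$. So $\gamma$ is a symmetry of $G_P$ iff, for all $a\in\mathcal A$ and $r\in P$,
$$({\sim}a)^\gamma={\sim}(a^\gamma),\qquad head(r^\gamma)=head(r)^\gamma,\qquad body(r^\gamma)=body(r)^\gamma .$$
These are the defining equations (3.1), so they hold iff $\gamma$ is the renaming by $\gamma|_{\mathcal A}$. Finally, the renaming by a permutation $\pi$ of $\mathcal A$ is a colour-preserving permutation of $V$ iff $P^\pi=P$. □

**Theorem 4.2** (Drescher, 2010, Theorem 4.2). *Restriction to $\mathcal A$ is an isomorphism from the symmetry group of $G_P$ to the symmetry group of $P$.*

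*Proof.* It is bijective by Theorem 4.1, and restriction to an invariant set commutes with composition. □

**Corollary 4.3** (cf. Drescher, 2010, Corollary 4.3). *Restriction to $\mathcal A$ puts the generating sets of the two groups in one-to-one correspondence, and likewise their irredundant generating sets.*

*Proof.* An isomorphism $f$ satisfies $f(\langle\Gamma\rangle)=\langle f(\Gamma)\rangle$. Apply this to a set $\Gamma$ and to its proper subsets. □

**Example 4.1.** *The only nontrivial symmetry of $P_0$ from Example 2.1 is $(b\ c)$. Hence the only nontrivial symmetry of $G_{P_0}$ is the renaming $(b\ c)({\sim}b\ {\sim}c)(r_1\ r_2)$.*

Our definitions spell out three conventions of the construction. The theorem fails without any one of them.

- *Each colour class is mapped to itself.* The graph of $\{a\leftarrow{\sim}a\}$ is a directed triangle. Its rotations permute the colour classes, but the program has only the trivial symmetry.
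- *Distinct rules have distinct vertices, even if their bodies are equal.* The program with the rules $a;b\leftarrow$ and $c\leftarrow$ has two symmetries. With one shared vertex for the empty body, its graph would have six.
- *Equal rules have a single vertex.* Otherwise, two copies of a rule could be swapped while all atoms stay fixed.

**Choice Rules and Cardinality Constraints**

To cover the extended rules of Simons et al. (2002) considered in the thesis, we give each rule a *type*: ordinary, choice, or cardinality with bound $k$. A choice rule $\{a_1,\dots,a_l\}\leftarrow B$ has head $\{a_1,\dots,a_l\}$ and body $B$. A cardinality constraint $\leftarrow k\,S$, where $S$ is a set of literals, has an empty head and body $S$. A rule is now a triple of type, head and body, and renaming keeps the type.

In $G_P$, each type receives a colour of its own, different from 1 and 2. Drescher's colours $3$, $5$ and $k+5$ are such a choice when all bounds satisfy $k\ge1$.

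**Theorem 4.4.** *With this colouring, Theorems 4.1 and 4.2 and Corollary 4.3 hold for finite programs with choice rules and cardinality constraints.*

*Proof.* The definition (3.1) gains the equation $type(r^\pi)=type(r)$. Every colour-preserving permutation of $V$ satisfies this equation, so the proofs apply unchanged. □

**The Optimised Encoding**

Call a rule *short* if it is ordinary and has one of the forms $a\leftarrow$, $\ a\leftarrow\ell$, or $\leftarrow\ell$, for an atom $a$ and a literal $\ell$. Let $Q$ be the set of rules of $P$ that are not short. Drescher's *optimised encoding* $G'_P$ is obtained from $G_Q$, taken over the same set $\mathcal A$, as follows:

1. Recolour the atom $a$ with a new colour 4 for each rule $a\leftarrow$ in $P$.
2. Add an edge $(\ell,a)$ for each rule $a\leftarrow\ell$ in $P$.
3. Add a vertex $\bot$ with a colour of its own, and an edge $(\ell,\bot)$ for each rule $\leftarrow\ell$ in $P$.

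**Theorem 4.5.** *For every program $P$ as in Theorem 4.1 or Theorem 4.4, restriction to $\mathcal A$ is an isomorphism from the symmetry group of $G'_P$ to that of $P$.*

*Proof.* A colour-preserving permutation of the vertices of $G'_P$ fixes $\bot$ and maps each of $\mathcal A$, $\overline{\mathcal A}$ and $Q$ onto itself. The added edges lie in $\mathcal L\times(\mathcal A\cup\{\bot\})$, and no edge of $G_Q$ does, so the permutation cannot exchange old and added edges. Hence the symmetries of $G'_P$ are those symmetries of $G_Q$, extended by $\bot\mapsto\bot$, that preserve colour 4 and the set of added edges.

By Theorem 4.1 or 4.4, the symmetries of $G_Q$ are the renamings by permutations $\pi$ with $Q^\pi=Q$. Such a renaming preserves colour 4 and the set of added edges iff $(P\setminus Q)^\pi=P\setminus Q$. Since renaming does not change whether a rule is short, these two equations together are equivalent to $P^\pi=P$. Restriction is therefore a bijection, and it is a homomorphism as in Theorem 4.2. □

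# 5 Conclusions

The edges of Drescher's graph record three operations: negating an atom, taking the head of a rule, and taking its body. A graph symmetry is a colour-preserving permutation that commutes with these operations, and a renaming is defined by commuting with them. This proves the reduction correct for finite propositional disjunctive programs, and the extended and optimised encodings follow with little further work. We have not treated the thesis's results on symmetry-breaking constraints or multi-context systems.
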